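# RELATIVE-ERROR DEPENDENCE BOUNDS FOR PARALLEL MASKED DIFFUSION DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion decoder sees one marginal per position, so any dependence it certifies from these marginals must cover every compatible joint law. Contextual Commitment (CoCom) gives an upper bound on the worst-case total correlation $W$ of committed tokens together with independently retained pending tokens. We show that, as the block and vocabulary grow, its bound can be arbitrarily large while $W$ is arbitrarily small. We then determine $W$ to any prescribed relative accuracy. For each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns a bound between $W$ and $(1+\varepsilon)W$. It handles any number of finitely supported marginals and any independent retention probabilities. Its cost grows very rapidly in $1/\varepsilon$, and polynomial dependence is impossible unless P = NP. We also give a closed-form bound that fits CoCom's decision rule. This bound exceeds $W$ by at most two bits and by at most the factor $1+1/\ln 2\approx2.443$, and that factor is sharp for it. The results concern CoCom's reference observation. We report no decoding experiments.

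## 1 INTRODUCTION

Masked diffusion language models gain speed by acting on several predictions from one forward pass. The dependence among those predictions is hidden from the decoder. CoCom (Anonymous, 2026) controls it through a reference observation, which keeps a committed set $C$ and keeps each pending position with probability $\alpha$. Let $W(C,\alpha)$ be the largest total correlation of this observation over all joint laws with the predicted marginals. The main theorem of that work (its Theorem 3.3) supplies a computable bound $\mathcal B\ge W$. It is shown to be exact on two special families, with no general guarantee of accuracy.

Slack in this bound causes feasible decisions to be refused. Consider two positions with marginals $(0.5,0.5)$ and $(0.9,0.1)$. Committing both costs at most $0.075$ nats under any joint law. CoCom charges $0.325$ nats and rejects the pair at its usual budget of $0.25$. The overcharge factor diverges as the second prediction becomes more confident.

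Two obstacles prevent a repair by existing results on minimum-entropy coupling. Their Shannon-entropy guarantees are additive, whereas $W$ can be arbitrarily small. They also treat one fixed set of variables, whereas $W$ requires a single joint law to serve exponentially many retained subsets. We overcome both obstacles and obtain three results.

- **Any relative accuracy.** For each fixed $\varepsilon>0$, we compute $\mathcal B_\varepsilon$ with $W\le\mathcal B_\varepsilon\le(1+\varepsilon)W$ in polynomial time, with an exponent independent of $\varepsilon$. The number of positions, the finite vocabulary, and the independent retention probabilities are all part of the input.
- **A closed form with a sharp ratio.** An explicit bound lies between $W$ and $\min\{\kappa W,\,W+2\ln2\}$, where $\kappa=1+1/\ln2$. The ratio comes from one coupling that captures a $1/\kappa$ fraction of the maximum total correlation on every subset simultaneously.
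- **An unbounded separation.** On explicit instances of growing size, $\mathcal B$ tends to infinity while both new bounds tend to zero.

## 2 Related Work

**Dependence certificates from marginals.** EB-Sampler bounds the dependence of a batch by the sum of its marginal entropies minus the largest one (Ben-Hamu et al., 2025). Asadov et al. (2026) examine this bound on trained models and compute the exact worst case for small sets by vertex enumeration. CoCom uses the majorization meet and extends the certificate to pending positions. We retain its objective and add guarantees on how far a certificate can exceed it.

**Minimum-entropy coupling.** On a fixed set, maximizing total correlation is equivalent to minimizing joint entropy, which is strongly NP-hard (Kovačević et al., 2015). The meet determines the minimum within one bit for two marginals (Cicalese et al., 2019) and within two bits in general (Li, 2021). Compton (2022) improved the latter to $\log_2e$ bits. Compton et al. (2023) and Shkel & Yadav (2023) introduced the profile, or information-spectrum, lower bound, and the former showed that it is within $1.22$ bits. Our closed form is the subset average of their bound. What we add is its relative accuracy and its simultaneous approximate attainment.

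The closest algorithmic results are the additive schemes of Compton (2025), for a fixed number of marginals, and Wang (2026), for any number. Wang also gives multiplicative schemes for minimizing certain concave costs. These do not give relative accuracy for total correlation, which can be a small difference of entropies. Nor does optimizing each subset separately compute $W$ (Section 4). Conversely, an additive scheme is more accurate than ours on a single set with large total correlation.

**Proof techniques.** Our two-bit estimate runs the generators of Knuth & Yao (1976) on shared random bits. The scheme uses familiar devices: rounding into types (Hochbaum & Shmoys, 1987), sparsifying a distribution by sampling (Althöfer, 1994), and selecting a scale by averaging, as Wang (2026) also does. The work lies in charging every error to the dependence itself, so that no error is proportional to the largest marginal entropy.

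## 3 Tight Dependence Bounds

We first recall the objective and CoCom's bound. We then give the closed form, which also sets the error scale for the approximation scheme.

### 3.1 Decoding state and worst-case dependence

Let $M$ contain $n$ positions with marginals $p_i$ on a finite vocabulary $\mathcal V$, and put $N=n|\mathcal V|$. Write $\Gamma(p_M)$ for their couplings and $\mathrm{TC}(X_S)=\sum_{i\in S}H(X_i)-H(X_S)$. Logarithms are natural. Let $S$ include each position $i$ independently with probability $a_i$, and define

$$W=\max_{Q\in\Gamma(p_M)}\mathbb E_S\,\mathrm{TC}_Q(X_S).\tag{1}$$

CoCom's objective $W(C,\alpha)$ has $a_i=1$ on a nonempty set $C$ and $a_i=\alpha$ on $P=M\setminus C$.

To state CoCom's bound, let $h_S$ be the entropy of the majorization meet of $(p_i)_{i\in S}$. Put $B(S)=\sum_{i\in S}H(p_i)-h_S$, and let $\Delta h_{(r)}$ be the $r$th largest of the increments $h_{C\cup\{i\}}-h_C$ over $i\in P$. Then $\mathcal B=\min\{B_{\rm end},B_{\rm ext}\}$, where

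$$B_{\rm end}=(1-\alpha)B(C)+\alpha B(M),\qquad B_{\rm ext}=B(C)+\alpha\sum_{i\in P}H(p_i)-\sum_{r=1}^{|P|}\Delta h_{(r)}\alpha(1-\alpha)^{r-1}.$$

### 3.2 A closed-form bound

Lay out the positive atoms of $p_i$ as half-open intervals of $[0,1)$, from shortest to longest. We call these intervals cells. Let $\xi_i(u)$ be the token at $u$, and put $\ell_i(u)=-\log p_i(\xi_i(u))$. The last cell is $[\delta_i,1)$, where $\delta_i=1-\max_vp_i(v)$. The *sorted coupling* sets $X_i=\xi_i(U)$ for one uniform variable $U$.

For a nonnegative vector $y$, define $G_S(y)=\sum_{i\in S}y_i-\max_{i\in S}y_i$, with $G_\varnothing=0$. Set

$$\Pi(S)=\int_0^1G_S(\ell(u))\,du,\qquad \bar\Pi=\mathbb E_S\Pi(S),\qquad\kappa=1+\frac1{\log2}.\tag{2}$$

**Lemma 3.1 (One coupling for all subsets).** *The following hold for every $S\subseteq M$.*

*(a) Every coupling has $\mathrm{TC}(X_S)\le\Pi(S)$.*

*(b) The sorted coupling has $\mathrm{TC}(X_S)\ge\max\{\Pi(S)/\kappa,\ \Pi(S)-G_S(\delta)\}$.*

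*(c) Some coupling, chosen independently of $S$, has $\mathrm{TC}(X_S)\ge\Pi(S)-2\log2$.*

Part (a) is the known profile bound. The couplings in (b) and (c) do not depend on $S$, so their guarantees survive averaging.

**Theorem 3.2 (Closed-form bound).** *For all marginals and retention probabilities,*

$$W\le\bar\Pi\le\min\{\kappa W,\ W+2\log2\}.\tag{3}$$

*The factor $\kappa$ cannot be reduced, and $\bar\Pi$ is computable in $O(N(n+\log N))$ operations. In CoCom's setting,*

$$\bar\Pi(C,\alpha)=\Pi(C)+\alpha\sum_{i\in P}H(p_i)-\sum_{r=1}^{|P|}d_r\,\alpha(1-\alpha)^{r-1},\qquad d_r=\int_0^1\Big(\ell_{(r)}-\max_{i\in C}\ell_i\Big)_+du,\tag{4}$$

*where $\ell_{(r)}(u)$ is the $r$th largest pending value at $u$. This function is continuous and nondecreasing in $\alpha$, with endpoints $\Pi(C)$ and $\Pi(M)$.*

Operations are arithmetic steps, comparisons, and logarithms. The bound $\mathcal B^+=\min\{\mathcal B,\bar\Pi\}$ also satisfies (3) and is never worse than CoCom's.

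### 3.3 A bound of any prescribed accuracy

Our main theorem replaces $\kappa$ by any constant above one.

**Theorem 3.3 (Relative-error bound on the reference observation).** *A deterministic algorithm takes the marginals, independent retention probabilities, and $\varepsilon\in(0,1)$, and returns $\mathcal B_\varepsilon$ with*

$$W\le\mathcal B_\varepsilon\le(1+\varepsilon)W.\tag{5}$$

*It uses $O_\varepsilon(N(n+\log N))$ operations, with a computable constant depending only on $\varepsilon$. On rational inputs, its bit complexity is such a constant times a fixed polynomial in the input length. Unless P = NP, no algorithm achieves (5) in time polynomial in both the input length and $1/\varepsilon$, even for two positions.*

*Proof sketch.* We cut every layout at a common small quantile $\eta$. Below the cut, the contribution to $W$ is given up to small error by the integral in (2). Above it remains a core problem, in which very confident positions have become constant. In the core, large atoms are tracked individually and small atoms only through their rounded self-information. The resulting objective has a near-optimal solution on a seed of constant size, and positions of the same rounded type can share one assignment. There are few enough types to enumerate these solutions. Each error is a small multiple of $\bar\Pi$, and hence of $W$ by Theorem 3.2. Appendices A.3–A.5 contain the full proof. □

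### 3.4 Decision and execution

The two-sided bounds limit what a decoder loses by using a certificate in place of $W$.

**Corollary 3.4 (Admitted decisions).** *For every budget $\beta\ge0$, the test $\mathcal B_\varepsilon(C,\alpha)\le\beta$ rejects every decision with $W(C,\alpha)>\beta$. It accepts every decision with $W(C,\alpha)\le\beta/(1+\varepsilon)$. The same holds for $\mathcal B^+$ with $\kappa$ in place of $1+\varepsilon$.*

This is immediate from (3) and (5). CoCom's prefix scan and bisection apply unchanged to $\mathcal B^+$, which is continuous and nondecreasing in $\alpha$, and nondecreasing in $C$ at $\alpha=0$. The values $\mathcal B_\varepsilon$ need not be monotone. Since $W$ is monotone, however, a rejection still certifies $W>\beta/(1+\varepsilon)$ for every larger strength and every longer prefix.

**Scope and limitations.** As in CoCom, the guarantees apply to the reference observation at one step. They make no claim about later predictions or task accuracy. The constant in Theorem 3.3 is an iterated exponential in $1/\varepsilon$, so that theorem is a complexity result. The closed form is the version suited to implementation.

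## 4 Exact Comparisons

We compare the bounds on three explicit families.

**One confident pending position.** Commit a fair bit, and let the pending marginal be $(1-t,t)$ with $t<1/2$. The couplings form a segment, and mutual information is convex along it. Evaluating its endpoints gives, with $h_{\rm b}$ the binary entropy,

$$W=\alpha\big[h_{\rm b}(t)-\tfrac12h_{\rm b}(2t)\big],\qquad\bar\Pi=\alpha\big[t\log2-(1-t)\log(1-t)\big],\qquad\mathcal B=\alpha h_{\rm b}(t).$$

| $t$ | $W/\alpha$ | $\bar\Pi/\alpha$ | $\mathcal B/\alpha$ |
|---|---|---|---|
| $0.1$ | $0.0749$ | $0.1641$ | $0.3251$ |
| $0.01$ | $0.0070$ | $0.0169$ | $0.0560$ |
| $t\downarrow0$ | $\sim t\log2$ | $\sim t(1+\log2)$ | $\sim t\log(1/t)$ |

For every $\alpha>0$, therefore, $\bar\Pi/W\to\kappa$ and $\mathcal B/W\to\infty$.

**Separation at every budget.** The preceding costs all tend to zero. The next result shows that no fixed positive budget avoids the gap. Its proof is in Appendix A.6.

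**Proposition 4.1 (Unbounded slack).** *For all integers $s\ge1$ and $K\ge2$, some instance with one committed position and $2K$ pending positions has*

$$\mathcal B\ge s\log2,\qquad W\le\bar\Pi\le\frac{s+1}K+2^{1-K}(s+2).$$

Taking $K=s^2\to\infty$ gives the separation stated in the introduction.

**Separate optimization is insufficient.** Commit a deterministic position, and give three pending positions the marginals $(\frac16,\frac56)$, $(\frac13,\frac23)$, and $(\frac16,\frac13,\frac12)$. Optimality on $\{1,3\}$ and $\{2,3\}$ forces $X_1$ and $X_2$ to be functions of $X_3$. Their rare events are then disjoint, so $(X_1,X_2)$ has masses $(\frac16,\frac13,\frac12)$. Nesting the rare events would give $(\frac16,\frac16,\frac23)$, which has smaller entropy. Hence $W<\mathbb E_S\max_Q\mathrm{TC}_Q(X_S)$ for $0<\alpha<1$. Even an exact minimum-entropy solver, averaged over subsets, does not yield (5) for small $\varepsilon$.

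## 5 Conclusion and Future Work

Under independent retention, worst-case dependence can be certified from finite marginals to any fixed relative accuracy in polynomial time. A closed form with the same shape as CoCom's extension bound already achieves the ratio $1+1/\log2$. It remains to reduce the dependence on $\varepsilon$, to find an additive scheme for the subset-averaged objective, and to measure the effect of the closed form on decoding.

## A Theoretical Details and Proofs

We prove the closed-form guarantees, reduce $W$ to a core problem, and then solve that problem. Constants in $O(\cdot)$ are absolute unless a subscript is shown. Probability spaces are enlarged by independent uniform variables when needed.

### A.1 Setting and notation

For any ordering $1,2,\dots$ of $S$,

$$G_S(y)=\sum_{k\ge2}\min\Big\{y_k,\max_{j<k}y_j\Big\},\qquad\mathrm{TC}(X_S)=\sum_{k\ge2}I(X_k;X_{<k}).\tag{6}$$

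In particular, $G_S(y)$ is nondecreasing in $S$ and in each coordinate.

Unless stated otherwise, order $S$ so that $\delta_1\ge\delta_2\ge\cdots$. Write $\ell_S=\max_{i\in S}\ell_i$ and $\Pi_k=\int\min\{\ell_k,\max_{j<k}\ell_j\}$, so that $\Pi(S)=\sum_{k\ge2}\Pi_k$. Put

$$\psi(x)=-(1-x)\log(1-x)=x-\sum_{j\ge2}\frac{x^j}{j(j-1)}.$$

Each $\ell_i$ is nonincreasing and at least $-\log(1-\delta_i)$. Every cell except the last has length at most $\min\{\delta_i,1/2\}$. Comparing $\ell_k$ with $\ell_1$ therefore gives

$$\Pi_k\ge\max\{\delta_k\log2+\psi(\delta_k),\ -\log(1-\delta_k)\},\qquad G_S(\delta)\le\Pi(S)/\log2.\tag{7}$$

Given a coupling, let $\iota=-\log Q(X_S)$ and $\iota_i=-\log p_i(X_i)$ be the self-informations. The nonincreasing rearrangement of $\iota_i$ on $[0,1)$ is $\ell_i$. Let $\ell^Q$ be that of $\iota$. Since $\iota\ge\iota_i$ for each $i\in S$,

$$\ell^Q\ge\ell_S.\tag{8}$$

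We also use the fact that $\int_0^t\ell^Q$ is the maximum of $\mathbb E[\iota;A]$ over events $A$ of probability $t$. The same holds for any other rearrangement.

### A.2 The closed-form bound

**Lemma A.1 (Overlap of interval partitions).** *Let $X,Y$ be the cells containing a uniform point in two finite interval partitions of $[0,1)$, with self-informations $\iota_X,\iota_Y$. Let $[\delta,1)$ be the last $X$-cell. Suppose that any $Y$-cell with $\delta$ in its interior has length at most $1/2$. With $\gamma=1-\log2$,*

$$\mathbb E\min\{\iota_X,\iota_Y\}-I(X;Y)\le\rho(\delta):=\delta-\frac{\gamma\delta^2}{\gamma+\delta}.$$

*Proof.* The left side equals

$$\sum_{x,y}|x\cap y|\log\frac{\min\{|x|,|y|\}}{|x\cap y|}.$$

It vanishes if $\delta=0$. Otherwise, suppose first that a $Y$-cell of length $w$ starts at $\delta-s$ and has $\delta$ in its interior. Among the intersections to the right of $\delta$, only the piece of this cell can contribute. Its contribution is at most

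$$w\psi(s/w)\le s-\frac{s^2}{2w}\le s-s^2.$$

If there is no such cell, the bound $s-s^2$ holds with $s=0$.

Each intersection to the left of $\delta$ shares its right endpoint with an $X$-cell or $Y$-cell that contains it and lies in $[0,\delta)$. Distinct intersections receive distinct cells. The available cells have total length $2\delta-s$. By Jensen's inequality, these intersections contribute at most $\delta\log(2-s/\delta)$.

Write $s=\delta(1-t)$ with $t\in[0,1]$. The function $(t-\log(1+t))/t^2=\int_0^1v/(1+tv)\,dv$ is decreasing, so $\log(1+t)\le t-\gamma t^2$. The total is thus at most $\delta-\gamma\delta t^2-\delta^2(1-t)^2$. Its maximum over $t$ is $\rho(\delta)$. □

*Proof of Lemma 3.1.* Integrating (8) proves (a).

For (b), apply Lemma A.1 to $X_k$ and $X_{<k}$ in the sorted coupling. A cell of $X_{<k}$ with $\delta_k$ in its interior contains points below $\delta_1$. It therefore lies in a nonfinal cell of $X_1$ and has length at most $1/2$. The self-information of $X_{<k}$ is at least $\max_{j<k}\ell_j$, so

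$$I(X_k;X_{<k})\ge\Pi_k-\rho(\delta_k).$$

Summing and using $\rho(\delta_k)\le\delta_k$ gives the second bound in (b). For the first, it suffices to show $(1+\log2)\rho(x)\le\Pi_k$ at $x=\delta_k$.

Let $x\le1/2$. The series for $\psi$ shows that $(x-\psi(x))/x^2$ is increasing, with value $2\gamma$ at $1/2$. Also $1+\log2\ge2(\gamma+x)$, because $3\log2\ge2$. Hence

$$(1+\log2)\rho(x)\le(1+\log2)x-2\gamma x^2\le x\log2+\psi(x).$$

At $x=1/2$, the right side equals $-\log(1-x)$. Beyond that point, $-\log(1-x)$ has derivative at least $2$, whereas $\rho'\le1$. Thus $(1+\log2)\rho(x)\le-\log(1-x)$ for $x\ge1/2$. Equation (7) finishes both cases.

For (c), split each $p_i(v)$ into powers of two by its binary expansion, taking the terminating expansion when there is one. Arrange the pieces of $p_i$ on $[0,1)$ from longest to shortest. Each piece is then a dyadic interval. Let the piece at $u$ have length $2^{-K_i(u)}$, and read all tokens at one uniform point.

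The common refinement over $S$ has length $2^{-K_S(u)}$ at $u$, where $K_S=\max_{i\in S}K_i$. Therefore $H(X_S)\le(\log2)\,\mathbb EK_S$. Each event $\{K_i>k\}$ is a final segment of $[0,1)$, so

$$\Pr(K_S>k)=\max_{i\in S}\Pr(K_i>k)\le\max_{i\in S}\sum_v\min\{p_i(v),2^{-k}\}\le\int_0^1\min\{1,2^{-k}e^{\ell_S}\}\,du.$$

For $y\ge0$,

$$\sum_{k\ge0}\min\{1,2^{y-k}\}=\lfloor y\rfloor+1+2^{y-\lfloor y\rfloor}\le y+2.$$

Summing over $k$ gives $H(X_S)\le\int\ell_S+2\log2$. □

*Proof of Theorem 3.2.* Averaging Lemma 3.1 gives (3), and the first example in Section 4 proves sharpness.

At a fixed $u$, rank the positions by decreasing $\ell_i(u)$. Rank $r$ is the first retained with probability $a_{(r)}\prod_{j<r}(1-a_{(j)})$. This evaluates $\mathbb E_S\ell_S(u)$ in $O(n)$ operations. Sorting the at most $N$ cell endpoints and sweeping through them, while maintaining the ranking, gives the stated cost.

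Applying the same first-retained calculation to $(\ell_i-\ell_C)_+$ for $i\in P$ gives (4), just as in CoCom's derivation of $B_{\rm ext}$. The expression is a polynomial in $\alpha$. Its endpoints follow from (2), and its monotonicity follows from that of $\Pi(S)$ under inclusion. □

### A.3 Separating the rare region

We need a Fano-type continuity estimate that uses only the smaller of two alphabets. Let $\omega(t)=4t\log(e/t)$, which is increasing and concave on $[0,1]$.

**Lemma A.2 (Continuity).** *Suppose $\Pr(Y\ne Y')\le t$. If $Z$ takes at most $e^c$ values, or each of $Y,Y'$ does, then $|I(Y;Z)-I(Y';Z)|\le\omega(t)c$.*

*Proof.* If $c<\log2$, both terms vanish. Otherwise, we may take $t=\Pr(Y\ne Y')$. Conditioning on the indicator of $Y\ne Y'$ changes each mutual information by at most $h_{\rm b}(t)$. The conditional terms agree on $Y=Y'$ and lie in $[0,c]$ on its complement. The difference is therefore at most $2h_{\rm b}(t)+tc$. Now use $h_{\rm b}(t)\le t\log(e/t)$. □

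Fix $\eta\le1/4$ with $1/\eta$ an integer, and put $\lambda=\log(1/\eta)$. Call position $i$ *active* if $\delta_i>\eta$. Its *core law* $q_i$ is the law of $\xi_i(\max\{U,\eta\})$. Thus all cells before the one containing $\eta$ are merged into that cell. An inactive position has a deterministic core law.

Put $\zeta_i=\ell_i(\eta)$ for active positions and $\zeta_i=0$ otherwise. Every positive atom of $q_i$ has mass at least $e^{-\zeta_i}$. For active positions,

$$\log2\le\zeta_i\le\log(|\mathcal V|/\eta).\tag{9}$$

The upper bound holds because the cell containing $\eta$ is the longest of those covering $[0,\eta]$. Define

$$b(S)=G_S(\zeta),\qquad\bar b=\mathbb E_Sb(S),\qquad c_i(S)=\min\Big\{\zeta_i,\sum_{j\in S\setminus\{i\}}\zeta_j\Big\}.$$

Separating a position with largest $\zeta_i$ shows that $\sum_{i\in S}c_i(S)\le2b(S)$.

Suppose each of $Y_i,Y_i'$ takes at most $e^{\zeta_i}$ values, and they differ with probability at most $t_i$. Replacing one coordinate at a time, (6) and Lemma A.2 give

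$$|\mathrm{TC}(Y_S)-\mathrm{TC}(Y'_S)|\le\sum_{i\in S}\omega(t_i)c_i(S).\tag{10}$$

Let $W^\circ$ be the value of (1) for the core laws, and put $\Pi_\eta(S)=\int_0^\eta G_S(\ell(u))\,du$.

**Proposition A.3 (Reduction to the core).**

$$\big|W-W^\circ-\mathbb E_S\Pi_\eta(S)\big|=O\big(\bar\Pi/\lambda+\eta\lambda\bar b\big).$$

*Proof.* We argue for each fixed $S$ and suppress it in $\Pi,\Pi_\eta,b$. Put $\mathrm{err}=\Pi/\lambda+\eta\lambda b$. Sets of size at most one contribute zero, so assume $|S|\ge2$.

**Preliminary estimates.** Suppose $j$ is the first inactive position of $S$. For $k>j$, both $\ell_j$ and $\ell_k$ are at least $\lambda$ on $[0,\delta_k)$. Hence

$$\sum_{k>j}\delta_k\le\Pi/\lambda.\tag{11}$$

If $S$ has at least two active positions, then $b\ge\log2$ and their number is at most $2b/\log2$. With (11), this gives

$$\mu:=\sum_{i\in S}\min\{\eta,\delta_i\}=O(\mathrm{err}),\qquad\eta\lambda=O(\mathrm{err}).\tag{12}$$

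If $S$ has at most one active position, then $\delta_k\le\eta$ for all $k\ge2$, and

$$\Pi-\Pi_\eta=-(1-\eta)\sum_{k\ge2}\log(1-\delta_k).$$

This lies between $(1-\eta)G_S(\delta)$ and $G_S(\delta)$. By (7), (11), and $\eta\le1/\lambda$,

$$\Pi_\eta=\Pi-G_S(\delta)+O(\mathrm{err})=\Pi-\delta_2+O(\mathrm{err}).\tag{13}$$

**Upper bound with at least two active positions.** Let $X$ be any coupling, and let $Y_i$ be the merged version of $X_i$. Choose $o\in S$ with largest $\zeta_o$, and put $Z=(X_o,Y_{S\setminus\{o\}})$. The vector $Y_{S\setminus\{o\}}$ takes at most $e^b$ values, and $\Pr(X_o\ne Y_o)\le\eta$. Lemma A.2 gives

$$\mathrm{TC}(Z)\le\mathrm{TC}(Y_S)+\omega(\eta)b.$$

Let $[s,s+w)$ be the cell of $p_i$ containing $\eta$. Since $s\le\min\{\eta,\delta_i\}$,

$$H(X_i\mid Y_i)\le\int_0^s\ell_i+w\log(1+s/w)\le\int_0^\eta\ell_i+\min\{\eta,\delta_i\}.$$

The self-information of $Z$ is $\iota_o+\chi$, where $\chi$ is the conditional self-information of $Y_{S\setminus\{o\}}$ given $X_o$. We have $\mathbb Ee^\chi\le e^b$. Jensen's inequality gives $\mathbb E[\chi;A]\le\eta(b+\lambda)$ whenever $\Pr(A)=\eta$. The rearranged self-information $\ell^Z$ consequently satisfies

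$$\int_0^\eta\ell^Z\le\int_0^\eta\ell_o+\eta(b+\lambda).$$

Since $Z$ is a function of $X_S$, we have $\ell^Q\ge\ell^Z$. Together with (8), this yields

$$H(X_S)-H(Z)\ge\int_0^\eta(\ell_S-\ell^Z)\ge\int_0^\eta(\ell_S-\ell_o)-\eta(b+\lambda).$$

Substitute these estimates into the identity

$$\mathrm{TC}(X_S)=\mathrm{TC}(Z)+\sum_{i\in S\setminus\{o\}}H(X_i\mid Y_i)-[H(X_S)-H(Z)].$$

By (12), we obtain

$$\mathrm{TC}(X_S)\le\mathrm{TC}(Y_S)+\Pi_\eta+O(\mathrm{err}).\tag{14}$$

**Upper bound with at most one active position.** Here $\mathrm{TC}(Y_S)=0$. Let $A$ be an event of probability $\delta_2$ on which $\iota$ takes its largest values. We have $\mathbb E[\iota-\iota_1;A]\ge\int_0^{\delta_2}(\ell_S-\ell_1)$, and $\ell_S=\ell_1$ on $[\delta_2,1)$. Hence

$$H(X_S)\ge\int_0^1\ell_S+\mathbb E[\iota-\iota_1;A^c].\tag{15}$$

Since $\ell_2\ge\lambda$ on $[0,\delta_2)$, equation (8) shows that each joint atom meeting $A$ with positive probability has mass at most $\eta$.

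Consider a token $x$ with $p=p_1(x)\ge\sqrt\eta$, and put $z=\Pr(A,X_1=x)\le\eta$. Every joint atom within $\{X_1=x\}$ has mass at most $\max\{\eta,p-z\}=p-z$. This token therefore contributes at least

$$(p-z)\log\frac p{p-z}\ge z\Big(1-\frac zp\Big)\ge(1-\sqrt\eta)z$$

to the last term of (15). The remaining tokens contribute nonnegatively.

Let $t$ be the total mass of those remaining tokens. They carry at most $\min\{t,\delta_2\}$ of the mass of $A$. Both $\ell_1$ and $\ell_2$ are at least $\lambda/2$ on $[0,\min\{t,\delta_2\})$, so this mass is at most $2\Pi/\lambda$. Using (7) and $\sqrt\eta\le2/\lambda$, we get

$$\mathbb E[\iota-\iota_1;A^c]\ge\delta_2-\sqrt\eta\,\delta_2-2\Pi/\lambda\ge\delta_2-O(\mathrm{err}).$$

Equations (13) and (15) now give (14) in this case too. Averaging (14) proves the upper bound on $W$.

**Lower bound.** Let $Y$ be an optimal core coupling, and let $p_i'$ be the law of $\xi_i(U)$ given $U\ge\eta$. This law has the same support as $q_i$ and lies within total variation $\eta$ of it. Applying a maximal coupling in each coordinate gives a vector $Y'$ with marginals $p_i'$. By (10),

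$$\mathrm{TC}(Y'_S)\ge\mathrm{TC}(Y_S)-2\omega(\eta)b.$$

Take $U$ independent of $Y'$. Set $X_i=\xi_i(U)$ if $U<\eta$, and $X_i=Y_i'$ otherwise. This couples the original marginals and does not depend on $S$.

If $S$ has at most one active position, all its other coordinates are constant on $\{U\ge\eta\}$. Thus $X_S$ has the law of the sorted coupling. Lemma 3.1(b) and (13) give $\mathrm{TC}(X_S)\ge\Pi_\eta-O(\mathrm{err})$.

Otherwise, cut $[0,\eta)$ into pieces $I$ at all cell endpoints of positions in $S$. The vector $X_S$ is determined by the piece when $U<\eta$, and by $Y_S'$ when $U\ge\eta$. Therefore

$$H(X_S)\le\sum_I|I|\log\frac1{|I|}+\psi(\eta)+(1-\eta)H(Y_S').$$

The last piece contributes at most $\eta\lambda$. Every other piece shares its right endpoint with a cell $x\supseteq I$ of some $p_i$, and this cell lies in $[0,\min\{\eta,\delta_i\})$. Distinct pieces receive distinct cells, and

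$$|I|\log\frac1{|I|}=|I|\log\frac1{|x|}+|I|\log\frac{|x|}{|I|}\le\int_I\ell_S+|x|.$$

The sum over pieces is thus at most $\int_0^\eta\ell_S+\mu+\eta\lambda$.

Gibbs' inequality gives $H(p_i)\ge\int_0^\eta\ell_i+(1-\eta)H(p_i')$. Subtracting the joint-entropy estimate and using (12), we obtain

$$\mathrm{TC}(X_S)\ge\Pi_\eta+(1-\eta)\mathrm{TC}(Y_S')-O(\mathrm{err})\ge\Pi_\eta+\mathrm{TC}(Y_S)-O(\mathrm{err}).$$

The last step uses $\mathrm{TC}(Y_S')\le b$. Averaging over $S$ completes the proof. □

### A.4 Computing the core value

**Proposition A.4 (Core approximation).** *The value $W^\circ$ can be computed deterministically to additive error $O(\eta\lambda\bar b)$ in $O_\eta(N(n+\log N))$ operations.*

*Proof.* Delete the inactive positions, which affect neither $W^\circ$ nor $b(S)$. By (9), every remaining set with $|S|\ge2$ satisfies $|S|\le3b(S)$. We use this below to absorb errors proportional to $|S|$.

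**Step 1: a gap between large and small atoms.** For $0\le j<1/\eta$, put $r_j=2^{5^j/\eta}$. In each $q_i$, merge all atoms with mass in $[r_j^{-5},r_j^{-1})$ into one of them. Let $W_j$ be the value of (1) for the resulting laws.

Every coupling of the merged laws lifts to a coupling of the $q_i$. Coordinatewise maps do not increase total correlation, so $W_j\le W^\circ$. The mass windows are disjoint, so the merged masses $t_{ij}$ satisfy $\sum_jt_{ij}\le1$. By (10) and concavity of $\omega$,

$$0\le W^\circ-\max_jW_j\le\mathbb E_S\sum_{i\in S}c_i(S)\,\eta\sum_j\omega(t_{ij})\le2\omega(\eta)\bar b.$$

It suffices to approximate each $W_j$ within $O(\eta\bar b)$. Fix $j$ and write

$$r=r_j,\qquad D=r^2,\qquad T=r^4,\qquad\theta=r^{-5},\qquad\Lambda=5\log r.$$

For the rest of this proof, $\xi_i,\ell_i,\iota_i$ refer to the merged laws. Each such law has at most $r$ atoms of mass at least $\theta$, which we call large. We still have $\ell_i\le\zeta_i$.

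**Step 2: an objective on labels.** A label for position $i$ is a finitely valued random pair $(V_i,L_i)$ with $V_i\in[r]\cup\{*\}$ and $0\le L_i\le\zeta_i$. Put $\phi(y)=\max\{0,y\log(y/\theta)\}$. For jointly distributed labels, define $f(\varnothing)=0$ and

$$f(S)=\Lambda-\sum_{v\in[r]^S}\phi(\Pr(V_S=v))+\mathbb E\max_{i\in S}L_i,\qquad\tau(S)=\sum_{i\in S}f(\{i\})-f(S).$$

Thus $\tau(S)=0$ when $|S|\le1$.

The function $\phi$ is convex and nondecreasing, vanishes at zero, and has slope at most $1+\Lambda$ on $[0,1]$. In particular, it is superadditive. It follows that $f$ is concave in the joint law and nondecreasing in $S$. Adding an exact copy of a label already present leaves $f$ unchanged.

Two label systems on one probability space satisfy, with $c_i=c_i(S)$,

$$|\tau(S)-\tau'(S)|\le\sum_{i\in S}\Big[4(1+\Lambda)\Pr(V_i\ne V_i')+\mathbb E\big|\min\{L_i,c_i\}-\min\{L_i',c_i\}\big|\Big].\tag{16}$$

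The first term follows from the slope bound. For the second, the $L$-part of $\tau$ is $\mathbb EG_S(L)$. By (6), coordinate $i$ enters only through $\min\{L_i,\max_{k\ne i}L_k\}$, which never exceeds $c_i$. Replacing the coordinates one at a time proves (16).

The *exact label* of $X_i$ has $L_i=(\iota_i-\Lambda)_+$. Its component $V_i$ is the index of the token among the large atoms, or $*$ if the token is small. A joint atom of mass above $\theta$ has only large coordinates. For exact labels, the first two terms of $f(S)$ therefore sum to $\mathbb E\min\{\iota,\Lambda\}$. Hence $f(\{i\})=H(X_i)$, and

$$\tau(S)-\mathrm{TC}(X_S)=\mathbb E\Big(\iota-\max\big\{\Lambda,\max_{i\in S}\iota_i\big\}\Big)_+\ge0.\tag{17}$$

**Step 3: rounding.** Any coupling can be written as $X_i=\xi_i(U_i)$ with uniform, possibly dependent, variables $U_i$. Divide $[0,1)$ into $D$ equal blocks. On each block, take the exact label at its left endpoint and round its $L$-component down to the grid

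$$\{0\}\cup\{r^{-1}(1+1/r)^s:s=0,1,\dots\}.$$

Call the result the *rounded label*. It depends only on the block containing $U_i$.

The exact $V_i$ changes at no more than $r$ points, so rounding alters it with probability at most $r/D=1/r$. The function $\min\{L_i,c_i\}$ is monotone in $U_i$. Freezing it on blocks costs at most $c_i/D$ in mean, and the grid adds at most $(c_i+1)/r$. By (16), for every coupling of the $U_i$,

$$|\tau_{\rm exact}(S)-\tau_{\rm rounded}(S)|=O(\Lambda b(S)/r).\tag{18}$$

**Step 4: reduction to tables.** A *table* gives each position a map $\sigma_i:[T]\to[D]$ that takes every value $T/D$ times. A common uniform seed in $[T]$ then couples the block indices. Let $\tau^*$ be the maximum of $\mathbb E_S\tau_{\rm rounded}(S)$ over tables.

Take a coupling attaining $W_j$, and draw $T$ independent copies of its vector of block indices. Let $t_i$ be the total variation distance between the $i$th empirical marginal and the uniform law. Then $\mathbb Et_i\le\frac12\sqrt{D/T}\le1/r$.

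By concavity, passing to the empirical law does not increase $f(S)$ in expectation. It decreases $f(\{i\})$ by at most $2(1+\Lambda)/r$ in expectation, since the $L$-part is unbiased. Next, change $t_iT$ of the sampled entries for position $i$ to make its marginal uniform. This produces a table. By (16), the change in $\tau(S)$ is at most $\sum_{i\in S}t_i[4(1+\Lambda)+c_i]$.

The total expected loss is $O(\Lambda b(S)/r)$ for each $S$. Averaging over $S$ and using (17) and (18), we conclude that

$$W_j\le\tau^*+O(\Lambda\bar b/r).\tag{19}$$

**Step 5: realizing a table.** Given a table, divide $[0,1)$ into $T$ equal intervals. For each $i$, permute these intervals by translations so that interval $s$ lands in block $\sigma_i(s)$. Let $U_i$ be the image of one common uniform point, and put $X_i=\xi_i(U_i)$. This coupling has the correct marginals and the block law prescribed by the table.

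Fix $S$ with $|S|\ge2$. Cut the domain into pieces $I$ at the grid points and at the preimages of all cell endpoints for positions in $S$. On each piece, $X_S$ is constant, so $\iota\le\log(1/|I|)$. Let $m_I$ be the minimum of $\theta$ and the marginal masses of the tokens on $I$. The gap in (17) is at most

$$\sum_I|I|\big(\log(m_I/|I|)\big)_+\le\sum_I(m_I-|I|)_+.$$

Let $\nu$ count the small tokens in $X_S$. Charge each piece to its right endpoint. At most $T$ pieces end at grid points. Every other piece ends at the preimage of the right endpoint of one of its own token cells, and no cell is charged twice. There are at most $r|S|$ large cells, and the small cells have total mass $\mathbb E\nu$. Hence

$$\sum_Im_I\le(T+r|S|)\theta+\mathbb E\nu.$$

On a piece with $\nu\ge1$, the number $m_I$ is the mass of one of its tokens, so $m_I\ge|I|$. We may therefore subtract $\Pr(\nu\ge1)$, and the gap is at most

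$$(T+r|S|)\theta+\mathbb E(\nu-1)_+.$$

A position with a small token has $\zeta_i>\Lambda$, which implies $(\nu-1)_+\le b(S)/\Lambda$. The gap is thus $O(b(S)/\Lambda)$. Together with (18) and (19), this proves

$$|W_j-\tau^*|=O(\bar b/\log r)=O(\eta\bar b).$$

**Step 6: finding the best table.** The *type* of a position is its list of $D$ rounded labels. We claim that some optimal table uses a single map for each type. The singleton terms of $\tau$ are the same for all tables, so the task is to minimize $\mathbb E_Sf(S)$.

Suppose $A,A'$ are disjoint nonempty groups of positions of one type, and each group already shares a map. Put $S_0=S\setminus(A\cup A')$, and name the groups so that $\mathbb E_Sf(S_0\cup A)\le\mathbb E_Sf(S_0\cup A')$. Give $A'$ the map of $A$.

If $S$ misses both groups, nothing changes. Otherwise, condition on $S\cap(A\cup A')$, which is independent of $S_0$. The new conditional mean of $f$ is $\mathbb E_Sf(S_0\cup A)$. The old conditional mean was at least this large, because $f$ is monotone and ignores copies. Starting from singleton groups and repeating this operation proves the claim.

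By (9), the number of types is

$$m=O_\eta\big((\log\log(|\mathcal V|+16))^D\big).$$

Enumerate the at most $D^{Tm}$ assignments of maps to types. The types are present in $S$ independently, each with probability $1-\prod(1-a_i)$, where the product runs over its positions. An assignment can therefore be evaluated by summing over $2^m$ sets of types, each with at most $T$ joint label values.

The enumeration takes $\exp(O_\eta(m))$ operations. This is $O_\eta(|\mathcal V|)$, since every fixed power of $\log\log|\mathcal V|$ is $o(\log|\mathcal V|)$. Forming the layouts and grouping the types fits within the stated cost. □

### A.5 Proof of the main theorem

*Proof of Theorem 3.3.* Fix an integer $K\ge2$, and put $g(u)=\mathbb E_SG_S(\ell(u))$. This function is nonincreasing, has integral $\bar\Pi$, and is computed by the sweep in Theorem 3.2. We have

$$\sum_{j\ge1}2^{-j}g(2^{-j})\le2\bar\Pi,\qquad\sum_{j=K}^{K3^K}\frac1j\ge K.$$

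Some $j$ with $K\le j\le K3^K$ therefore satisfies $j2^{-j}g(2^{-j})\le2\bar\Pi/K$. Find one and set $\eta=2^{-j}$. Since $\bar b\le g(\eta)$, both $\eta\lambda\bar b$ and $\bar\Pi/\lambda$ are $O(\bar\Pi/K)$.

Let $\widehat W$ be the sum of $\int_0^\eta g$ and the estimate from Proposition A.4. Propositions A.3 and A.4 give $|\widehat W-W|\le c\bar\Pi/K$ for an absolute constant $c\ge1$. Choose $K=\lceil2c\kappa/\varepsilon\rceil$ and return

$$\mathcal B_\varepsilon=\widehat W+c\bar\Pi/K.$$

By Theorem 3.2,

$$W\le\mathcal B_\varepsilon\le W+2c\kappa W/K\le(1+\varepsilon)W.$$

The possible values of $\eta$ form a finite set determined by $\varepsilon$, which gives the operation count.

**Finite precision.** Suppose the inputs are rational. If fewer than two positions have $a_i\delta_i>0$, return $W=0$. Otherwise, (7) gives $\bar\Pi\ge a_ia_k\min\{\delta_i,\delta_k\}\log2$ for two such positions. Computing objective values to absolute error $\bar\Pi/K$ therefore needs only polynomially many bits. The same accuracy suffices when choosing $\eta$ and comparing tables. In Step 3, round down a nonnegative lower approximation to $L_i$ with error at most $1/r$. All other comparisons are between rationals. These changes only enlarge $c$.

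**Hardness.** We quantify the 3-Partition reduction of Kovačević et al. (2015). That problem asks whether integers $z_1,\dots,z_{3m}\in(Z/4,Z/2)$ with sum $mZ$ can be split into $m$ groups of sum $Z$. It is NP-complete even when $Z$ is polynomially bounded in $m$.

Let $X$ be uniform on $[m]$, let $Y$ have masses $z_k/(mZ)$, and retain both. Then $W=\log m-\min H(X\mid Y)$. If a partition exists, $W=\log m$.

Otherwise, take an optimal vertex of the transportation polytope. Its entries are integer multiples of $1/(mZ)$, and $X$ is not a function of $Y$. Some positive entry thus has conditional probability at most $1/2$, so

$$W\le\log m-\frac{\log2}{mZ}.$$

A bound satisfying (5) with $\varepsilon=1/(2m^2Z)$ distinguishes the two cases. □

### A.6 Slack in the original bound

*Proof of Proposition 4.1.* Commit one deterministic position and set $\alpha=1/K$. For $k=1,\dots,K$, put $t_k=2^{-kK}$. Create two pending positions, called twins, each having one atom of mass $1-t_k$ and $2^{s/t_k}$ equal atoms of total mass $t_k$. Their entropy is

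$$H_k=s\log2+h_{\rm b}(t_k)\in[s\log2,\ s+1].$$

Here $B(C)=0$, and each meet increment equals the corresponding marginal entropy. With $R=S\cap P$ and $\mathbb E|R|=2$,

$$B_{\rm ext}=\mathbb E\,G_R\big((H(p_i))_i\big)\ge(s\log2)\,\mathbb E(|R|-1)=s\log2.$$

Making each pair of twins equal gives total correlation at least $\sum_kH_k$ on $M$. Since $B(M)$ bounds every coupling (Anonymous, 2026, Lemma 3.2), we also have $B_{\rm end}=B(M)/K\ge s\log2$.

For the new bound, (6) gives $G_S(y)\le\sum_{\{i,j\}\subseteq S}\min\{y_i,y_j\}$. Hence

$$\bar\Pi\le\alpha^2\sum_{\{i,j\}\subseteq P}\int_0^1\min\{\ell_i,\ell_j\}.$$

Each of the $K$ twin pairs has integral at most $s+1$. Now take a pair with indices $k<k'$. The self-information for index $k$ is constant on $[0,t_k)$, so its integral over $[0,t_{k'})$ is at most $2^{-K}H_k$. On the remaining interval, the self-information for index $k'$ integrates to $\psi(t_{k'})\le2^{-K}$. Such a pair therefore has integral at most $2^{-K}(s+2)$. There are at most $2K^2$ such pairs, and multiplying by $\alpha^2=K^{-2}$ proves the claim. □
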